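# Online Learning with Partly Delayed Attributes: The Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear prediction when the learner may read $k$ of the $d$ attributes of each example at once, and receives the rest $\tau$ rounds later. Waiting for complete examples costs regret of order $\sqrt{\tau T}$. For the absolute and hinge losses, relying on the early attributes alone costs linear regret. We determine what the two sources achieve together. For these losses on the Euclidean ball, with $k\le d/2$, any delay, and any horizon $T$ above a fixed polynomial in $d$, the minimax regret is, up to absolute constants,
$$\sqrt T+\frac1K\min\Big\{T,\sqrt{\tau T\,d\log(1+K^2/d)}\Big\},\qquad K=\min\{k,\sqrt{k\log T}\}.$$
In the long run, therefore, early attributes lower the price of delay only when there are more than about $\sqrt d$ of them. For $k>d/2$ our bounds match within $O(\log^2T)$. The main step is to find the minimax regret of delayed online convex optimization when an $\varepsilon$-subgradient is available immediately, for all $T,\tau,d$ and $\varepsilon\le1$.

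## I. Introduction

Consider a clinic that keeps a linear risk model up to date. A few measurements per patient can be rushed through the laboratory, while the full panel takes much longer. The population of patients may change, so a model trained only on full panels is always somewhat stale. The rushed measurements are current, but they do not reveal the loss of the model on the patient, or even the side of the margin on which the patient falls.

The same tension arises when a remote device reports to a server. The live link carries only a few readings per event, and complete logs are uploaded later. The server chooses which readings to request, and it must keep predicting in the meantime. Both situations raise the following question.

***Problem.*** *If a few attributes of each example can be read immediately and the others are delayed, by how much can the early attributes reduce the regret caused by the delay?*

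### A. Related work and Our Contribution

With a fixed delay $\tau$, the optimal regret for convex Lipschitz losses is of order $\sqrt{\tau T}$ [1], [2]. The same upper bound is given in [3] for contexts with an immediate and a delayed part, and [4] is a recent treatment of variable delays. Optimistic methods [5], [6] do better when they receive hints that are close to the missing *gradients*. For a nonsmooth loss, however, an arbitrarily small error in the score can change the gradient by a constant, and those guarantees then remain of order $\sqrt{\tau T}$. Provisional observations and proxies are studied in [7], [8], for finitely many actions or proxy symbols.

If the missing attributes never arrive, we obtain the limited attribute observation model [9]. There the squared loss is learnable from a few attributes per example [10], [11]. Bullins, Hazan and Koren [12] showed that the absolute and hinge losses are not, and gave upper and lower bounds on the attainable precision that do not match. To our knowledge, it was not known whether early attributes and delayed examples together can beat the better of the two used alone. Our contributions are as follows.

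- We find the minimax regret of delayed online convex optimization with immediate $\varepsilon$-subgradients, up to absolute constants (Theorems 1 and 3). No accuracy in gradient norm is assumed.
- We show that noise in the early information need only cost a term independent of $T$, when the learner can compare two points (Theorem 2).
- We bound the regret with $k$ early attributes for every convex Lipschitz loss (Theorem 4). For the absolute and hinge losses the bound is tight when $k\le d/2$, and tight within $O(\log^2T)$ otherwise (Theorem 5).

Several of our tools have precedents. We modify continuous exponential weights [13], and use moment comparisons for log-concave laws as in [15]. Our potential is a weighted form of the Wills functional, whose role in sequential prediction is developed in [14]. Giving hints more weight than delayed feedback is an idea of [6], and our inner update is the composite step of [16]. Our estimator combines weight-dependent sampling and smoothing [11] with Fourier debiasing in the style of [17]. Our lower bounds combine the phase construction of [18] with pairs of distributions that have equal low-order marginals [12], [19], [20].

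### B. System Model

Let $\mathcal W$ be the Euclidean unit ball of $\mathbb R^d$, and let $1\le\tau\le T$. An oblivious adversary fixes convex $1$-Lipschitz functions $f_1,\dots,f_T$ on $\mathbb R^d$. In round $t$ the learner plays $w_t\in\mathcal W$ and then receives some early feedback. The function $f_t$ itself is revealed at the start of round $t+\tau$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^Tf_t(w_t)-\min_{u\in\mathcal W}\sum_{t=1}^Tf_t(u).$$
The learner knows all problem parameters. We consider two kinds of early feedback.

*Hints.* The learner receives a vector $\hat g_t$. Conditionally on the past and on $w_t$, it satisfies $\mathbb E\|\hat g_t\|^2\le\sigma^2$, and its mean $\tilde g_t$ satisfies
$$\|\tilde g_t\|\le2,\qquad f_t(u)\ge f_t(w_t)+\langle\tilde g_t,u-w_t\rangle-\varepsilon\quad\text{for all }u\in\mathcal W.\tag{1}$$
Here $0<\varepsilon\le1\le\sigma$. For example, a subgradient of a convex $1$-Lipschitz function within $\varepsilon/2$ of $f_t$ is a noiseless hint.

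*Attributes.* Here $f_t(w)=\ell(\langle w,x_t\rangle,y_t)$, where $\|x_t\|\le1$ and the known loss $\ell$ is convex and $1$-Lipschitz in its first argument. The learner sees $y_t$ and reads at most $k$ coordinates of $x_t$, possibly adaptively. The absolute loss is $|z-y|$ with $|y|\le1$. The hinge loss is $(\frac12-yz)_+$ with $y=\pm1$, which is the usual hinge loss on the ball of radius $2$ after rescaling.

We write $c,C$ for positive absolute constants that may change between occurrences. Define
$$D=D(\varepsilon)=d\log\Big(1+\frac1{d\varepsilon^2}\Big),\qquad \Gamma(\varepsilon)=\varepsilon\min\{T,\sqrt{\tau TD(\varepsilon)}\}.$$
We will use the elementary bounds
$$\tfrac12\le D\le\varepsilon^{-2},\qquad \varepsilon^2D\ge\tfrac12\ \text{ if }d\varepsilon^2\ge1,\qquad D\ge\tfrac d2\ \text{ if }d\varepsilon^2\le1.\tag{2}$$

## II. Online Convex Optimization with Approximate Early Feedback

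We first construct a distribution from the delayed losses. We then give two ways of correcting it with early feedback, and finish with a lower bound. Subsections A–C assume $d\varepsilon^2\le1$, except that Theorem 1 covers every $\varepsilon$. Proofs are in the Appendix.

### A. Exponential weights over proximal points

Split the rounds into $N=\lceil T/\tau\rceil$ blocks of length $\tau$, padding the last with zero losses. Run separate copies of the learner on the odd and the even blocks. When a copy begins a block, it knows all losses from its earlier blocks. Fix one copy, number its blocks $b=1,2,\dots$, and let $\bar f_b$ be the average loss in block $b$. For $\eta>0$ and $z\in\mathbb R^d$ put
$$V_b(z)=\min_{u\in\mathcal W}\Big\{\frac D2\|u\|^2+\eta\sum_{b'<b}\bar f_{b'}(u)+\frac{\|u-z\|^2}{2\varepsilon^2}\Big\},\tag{3}$$
and let $U_b(z)$ be the minimizer. Let $Y_b$ have density proportional to $e^{-V_b}$, and let $q_b$ be the law of $U_b(Y_b)$. Define
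$$M_b=-\frac1\eta\log\mathbb E_{q_b}e^{-\eta\bar f_b}.$$

**Lemma 1.** *For every $u\in\mathcal W$,*
$$\sum_b\big(M_b-\bar f_b(u)\big)\le\frac{2D}\eta+\frac{N\eta\varepsilon^2}2.$$

The proximal step in (3) avoids the factor $\log T$ of ordinary continuous exponential weights. It may destroy log-concavity, but the next lemma shows that enough regularity survives. Let $m_b$ be the mean of $q_b$, and set
$$\Sigma_b=\operatorname{Cov}(Y_b)+\varepsilon^2I,\qquad \psi_b(w)=\sqrt{1+(w-m_b)^\top\Sigma_b^{-1}(w-m_b)}-1.$$

**Lemma 2.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Let $\nu$ be a distribution with mean $\bar u$ and $H=\mathrm{KL}(\nu\|q_b)<\infty$. Then:*

*(a) $\|\bar u-m_b\|^2\le4H/D$, and $\operatorname{Var}_{q_b}f\le2/D$ for every $1$-Lipschitz $f$;*

*(b) $\psi_b(\bar u)\le C_1H$;*

*(c) for all $w\in\mathcal W$ and $\|e\|\le3$,*
$$\mathbb E_{U\sim\nu}\min\{\varepsilon,\langle e,w-U\rangle\}\le C_2\,\varepsilon\sqrt{H+\psi_b(w)}.$$

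We will apply (c) with $e$ equal to the error of a hint. The bound is proportional to $\varepsilon$ even when this error has constant norm.

### B. Learning with approximate subgradients

> **Algorithm 1: Anchored Gradient Descent** (block $b$, local time $t$)
>
> 1. Input: $\eta$. Set $\lambda=1/(2(C_1+1)\eta)$ and $\gamma=4\eta/(\tau D)$.
> 2. Initialization: $w_1=m_b$.
> 3. For $t=1,\dots,\tau$, play $w_t$, receive $\hat g_t$, and update
> $$w_{t+1}=\arg\min_{w\in\mathcal W}\Big\{\langle\hat g_t,w\rangle+\lambda\psi_b(w)+\frac{\|w-w_t\|^2}{2\gamma}\Big\}.$$

**Theorem 1.** *If $d\varepsilon^2\le1$, Algorithm 1 with $\eta=\tau D/\sqrt{T(\sigma^2+\tau D\varepsilon^2)}$ has regret at most $C(\sigma\sqrt T+\varepsilon\sqrt{\tau TD})$. For all values of the parameters, there is a learner in the hint model with*
$$R(T)\le C\big(\sigma\sqrt T+\Gamma(\varepsilon)\big).$$

### C. Learning with very noisy comparisons

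The estimates in Section III have large variance, so $\sigma\sqrt T$ is too expensive when the delay is short. Suppose instead that, after playing, the learner may name two points $u,u'\in\mathcal W$ and receive a number $\hat\delta_t$. Its conditional mean depends only on $(t,u,u')$ and is within $\varepsilon$ of $f_t(u)-f_t(u')$. Its conditional second moment is at most $\sigma^2$.

> **Algorithm 2: Paired Sampling** (block $b$, local time $t$)
>
> 1. Input: $\beta$. Use $\eta=\beta\tau$ in (3), and set $\kappa_t=5-t/\tau$.
> 2. Initialization: draw $U,U'$ independently from $q_b$.
> 3. For $t=1,\dots,\tau$:
>    - Let $\chi_t$ be $\beta\kappa_t\sum_{s<t}\hat\delta_s$ clipped to $[-1,1]$.
>    - Play $U$ with probability $(1-\chi_t)/2$, and $U'$ otherwise.
>    - Obtain $\hat\delta_t$ for the pair $(U,U')$.

**Theorem 2.** *If $d\varepsilon^2\le1$, Algorithm 2 with $\beta=D/\sqrt{T(1+\tau D\varepsilon^2)}$ satisfies*
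$$R(T)\le C\big(\sqrt T+\varepsilon\sqrt{\tau TD}+D^2\tau^2\sigma^2\big).$$

### D. A matching lower bound

One construction serves both feedback models. Fix a point $w^0$, orthonormal vectors $e_1,\dots,e_p$, and a cube
$$Q=w^0+\sum_{i=1}^p[-\rho_0,\rho_0]e_i\subseteq\mathcal W.$$
For $u\in Q$ write $u_i=\langle u-w^0,e_i\rangle$.

A *gadget of strength $\Delta$* for an index $i$ and an interval $[\theta-\rho,\theta+\rho]\subseteq[-\rho_0,\rho_0]$ is a pair $\mathcal D_\pm$ of distributions over one-round instances, with losses in $[0,2]$ on $\mathcal W$. Writing $f_\pm$ for the mean losses, we require that for some numbers $B_\pm$:

- **(G1)** $f_++f_-\ge B_++B_-$ on $\mathcal W$.
- **(G2)** $f_\pm(u)\le B_\pm\pm\Delta(u_i-\theta)/\rho+1/T$ whenever $u\in Q$ and $|u_i-\theta|\le\rho$.
- **(G3)** Whatever the learner does in the round, its early feedback has laws under $\mathcal D_+$ and $\mathcal D_-$ that are within total variation $T^{-2}$.

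**Lemma 3.** *Let $J\ge1$ be an integer. Suppose gadgets of strength $\Delta$ exist for every $i$ and every such interval with $\rho\ge4^{1-J}\rho_0$. Then every learner has, on some sequence,*
$$R(T)\ge c\Delta\min\{T,\sqrt{\tau TpJ}\}-C.$$

**Theorem 3.** *With noiseless hints, every learner has $R(T)\ge c(\sqrt T+\Gamma(\varepsilon))$ on some instance. The minimax regret with noiseless hints is therefore $\Theta(\sqrt T+\Gamma(\varepsilon))$.*

**Remark 1.** For $T\ge\tau D$, the hints replace the delay $\tau$ by the effective delay $1+\tau\varepsilon^2D$. The multiplier $\varepsilon^2D$ is small exactly when $\varepsilon\ll1/\sqrt d$.

## III. Formulation with Partly Delayed Attributes

In this section $d\ge4$, $1\le k<d$ and $T\ge d^{20}$. We have not optimized this exponent. Put
$$L=\log T,\qquad K=k\min\Big\{1,\sqrt{\frac L{\min\{k,d-k\}}}\Big\}.$$
Then $1\le K\le d$, and $K=\min\{k,\sqrt{kL}\}$ when $k\le d/2$. We first show that $k$ attributes supply hints of accuracy $O(1/K)$.

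**Lemma 4.** *For each example $(x,y)$, with loss function $f$, there is a convex, differentiable, $1$-Lipschitz $\tilde f$ with $|\tilde f-f|\le C/K$ for which the following holds. Given $y$ and any $w\in\mathcal W$, the learner can read at most $k$ attributes and form a vector $\hat g(w)$ with*
$$\|\mathbb E\hat g(w)-\nabla\tilde f(w)\|\le C/K,\qquad \mathbb E\|\hat g(w)\|^2\le CdT^{1/30}.$$

**Theorem 4.** *For every convex $1$-Lipschitz loss and every $1\le\tau\le T$, there is a learner in the attribute model with*
$$R(T)\le C\big(\sqrt T+\Gamma(1/K)\big)=C\Big(\sqrt T+\frac1K\min\big\{T,\sqrt{\tau Td\log(1+K^2/d)}\big\}\Big).$$

For the converse, we hide the sign of a score of size about $1/K$. Let $k<n\le d$, and for $X\in\mathbb R^n$ put $S=\sum_jX_j/\sqrt n$. A *sharing with gap $\omega$* is a pair $\mu_\pm$ of exchangeable distributions on $\{\|X\|\le1/10\}$ such that:

- $|S|\ge\omega$ almost surely under both;
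- $\mu_+(S>0)-\mu_-(S>0)\ge c$;
- their marginals on $k$ coordinates are within total variation $T^{-2}$.

**Lemma 5.** *(a) For $n=k+\lceil k/2\rceil$ there is a sharing with gap $c/k$.*

*(b) For every $k<n\le d$ there is a sharing with gap $c\sqrt{(n-k)/(nL(n+L))}$. Under either of its distributions, each fixed $a\perp\mathbf 1$ satisfies $|\langle a,X\rangle|\le\|a\|\sqrt{L/n}$ with probability at least $1-T^{-2}$.*

**Theorem 5.** *For the absolute loss and for the hinge loss, every learner in the attribute model has, on some sequence,*
$$R(T)\ge\begin{cases}c\big(\sqrt T+\Gamma(1/K)\big),&k\le d/2,\\[2pt] c\big(\sqrt T+\Gamma(1/K)/\log^2T\big),&k>d/2.\end{cases}$$

**Remark 2.** Fix $\tau$ and $k\le d/2$. For all large $T$ the minimax regret is of order
$$\sqrt{T\Big(1+\tau\,\frac d{k^2}\log\Big(1+\frac{k^2}d\Big)\Big)}.$$
With $k\le\sqrt d$, this is the order obtained by ignoring the early attributes. With $k=\lfloor d/2\rfloor$, delays up to $d/\log d$ cost only a constant factor.

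**Remark 3.** If only $r=d-k<d/2$ attributes are late, Theorem 4 gives regret $O\big(\sqrt{T(1+\tau(r+\log d)/d)}\big)$. At the endpoint $\tau=T$ nothing arrives in time, and the theorems apply to the online form of the model of [12].

## IV. Conclusion and Future Work

We have determined how approximate early feedback combines with exact late feedback, and have derived the minimax regret when at least half of the attributes are delayed. Three questions remain. For $k>d/2$ our bounds differ by a factor $O(\log^2T)$. The attribute results require $T\ge d^{20}$, and shorter horizons should involve a further sampling term. Finally, our algorithms use exact moments of, or samples from, a log-concave density, and we have not analyzed approximate implementations.

# APPENDIX

## V. Learning with Approximate Early Feedback

We use three standard facts.

- **(F1)** $\mathbb E_\nu\phi\le\mathrm{KL}(\nu\|q)+\log\mathbb E_qe^\phi$, with equality when $d\nu/dq\propto e^\phi$.
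- **(F2)** Linear images of log-concave random vectors are log-concave. A centered real log-concave variable $\xi$ satisfies $\mathbb E\exp(|\xi|/(C\mathbb E|\xi|))\le2$ (Borell's lemma; see [21]). In particular, its standard deviation, its sub-exponential norm and $\mathbb E|\xi|$ agree up to absolute constants.
- **(F3)** If $Y$ has density proportional to $e^{-V}$, where $V$ is $\alpha$-strongly convex, and $\phi$ is $1$-Lipschitz, then $\log\mathbb Ee^{a(\phi(Y)-\mathbb E\phi(Y))}\le a^2/(2\alpha)$ for all real $a$ [22].

### A. Proof of Lemma 1

The objective in (3) is $\varepsilon^{-2}$-strongly convex, and $\bar f_b$ is $1$-Lipschitz. Hence
$$V_{b+1}(z)\ge V_b(z)+\eta\bar f_b(U_b(z))+\min_{s\ge0}\Big\{\frac{s^2}{2\varepsilon^2}-\eta s\Big\}.$$
The minimum equals $-\eta^2\varepsilon^2/2$. With $Z_b=\int e^{-V_b}$, this gives
$$\eta M_b\le\log(Z_b/Z_{b+1})+\eta^2\varepsilon^2/2.$$

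Dropping the constraint in (3) shows $Z_1\le(2\pi(\varepsilon^2+1/D))^{d/2}$. Substituting the comparator $u$ in (3) shows that the final normalizer is at least
$$(2\pi\varepsilon^2)^{d/2}\exp\Big(-\frac D2-\eta\sum_b\bar f_b(u)\Big).$$
Since $D\ge d/2$, we have $\frac d2\log(1+\frac1{D\varepsilon^2})\le\frac d2\log(1+\frac2{d\varepsilon^2})\le D$. Summing over $b$ proves the lemma. ∎

### B. Proof of Lemma 2

We drop the index $b$ and write $U=U(Y)$.

*(a)* The quadratic form
$$\frac D2\|u\|^2+\frac{\|u-z\|^2}{2\varepsilon^2}-\frac{\|z\|^2}{2(\varepsilon^2+1/D)}$$
is nonnegative by Cauchy–Schwarz, and so it is jointly convex in $(u,z)$. Partial minimization preserves convexity. Thus $V$ is strongly convex with modulus $(\varepsilon^2+1/D)^{-1}$, which is at least $D/2$ by (2).

The proximal map $z\mapsto U(z)$ is $1$-Lipschitz. By (F3), every $1$-Lipschitz $f$ therefore satisfies $\log\mathbb E_qe^{a(f-\mathbb E_qf)}\le a^2/D$, which gives the variance bound. By (F1), $\langle e,\bar u-m\rangle\le H+\|e\|^2/D$ for every vector $e$. Taking $e=D(\bar u-m)/2$ gives the other bound.

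*(b)* Using $U(z)$ as a candidate minimizer at the point $z-\varepsilon^2e$ gives
$$V(z-\varepsilon^2e)\le V(z)-\langle e,z-U(z)\rangle+\varepsilon^2\|e\|^2/2.$$
Negate, exponentiate and integrate over $z$. Since Lebesgue measure is translation invariant,
$$\mathbb E\exp\langle e,Y-U\rangle\le\exp(\varepsilon^2\|e\|^2/2)\quad\text{for all }e.\tag{4}$$
In particular, $\mathbb EY=m$ and $\mathbb E|\langle e,Y-U\rangle|\le\varepsilon\|e\|$.

Fix $e\ne0$, and put $s=\sqrt{e^\top\Sigma e}$ and
$$X=\langle e,U-m\rangle=\langle e,Y-m\rangle-\langle e,Y-U\rangle.$$
By (F2) and (4), $X$ has sub-exponential norm at most $Cs$. The same is then true of $\phi(X)-\mathbb E_q\phi(X)$ for any $1$-Lipschitz $\phi$. The log moment generating function of this centered variable is therefore at most $Ca^2s^2$ for $|a|\le c/s$. Applying (F1) and optimizing over $a$ gives
$$|\mathbb E_\nu\phi(X)-\mathbb E_q\phi(X)|\le Cs(\sqrt H+H).\tag{5}$$
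Taking $\phi$ to be the identity and maximizing over $e$ gives
$$r:=\|\Sigma^{-1/2}(\bar u-m)\|\le C(\sqrt H+H).$$
Part (b) follows because $\psi(\bar u)\le\min\{r,r^2\}$.

*(c)* Put $\delta=\sqrt{H+\psi(w)}$. The left side is at most $\varepsilon$, so we may assume $\delta\le1/C_2\le1$. Then
$$\|\Sigma^{-1/2}(w-m)\|^2=\psi(w)(\psi(w)+2)\le3\delta^2,$$
and hence $|\langle e,w-m\rangle|\le2s\delta$. Let $A=\mathbb E_q(-X-\varepsilon)_+$. By (5) and $\mathbb E_qX=0$,
$$\mathbb E_\nu\min\{\varepsilon,\langle e,w-U\rangle\}\le\mathbb E_q\min\{\varepsilon,-X\}+Cs\delta=-A+Cs\delta.$$
Next, $\mathbb E_q|X|=2\mathbb E_q(-X)_+\le2(A+\varepsilon)$. Using (F2), (4) and $\|e\|\le3$,
$$s\le C\,\mathbb E|\langle e,Y-m\rangle|+3\varepsilon\le C(A+\varepsilon).$$
The left side of (c) is thus at most $-A+C'\delta(A+\varepsilon)$, with $C'$ independent of $C_2$. For $C_2\ge C'$ this is at most $C_2\delta\varepsilon$. ∎

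### C. Proof of Theorem 1

Fix a block and let $d\nu/dq_b\propto e^{-\eta\bar f_b}$, with $\bar u$ and $H$ as in Lemma 2. These objects depend only on the losses, so they are deterministic. By (F1), $M_b=\mathbb E_\nu\bar f_b+H/\eta$.

Let $g_t$ be a true subgradient of $f_t$ at $w_t$. Combining its subgradient inequality with (1) gives, for $u\in\mathcal W$,
$$f_t(w_t)-f_t(u)\le\langle\tilde g_t,w_t-u\rangle+\min\{\varepsilon,\langle g_t-\tilde g_t,w_t-u\rangle\}.$$
Integrate over $u\sim\nu$, and apply Lemma 2(c) and the AM–GM inequality:
$$f_t(w_t)-\mathbb E_\nu f_t\le\langle\tilde g_t,w_t-\bar u\rangle+\lambda\psi_b(w_t)+\lambda H+\frac{C_2^2\varepsilon^2}{4\lambda}.\tag{6}$$

Since $\psi_b$ is convex, optimality of $w_{t+1}$ gives
$$\langle\hat g_t,w_{t+1}-\bar u\rangle+\lambda\psi_b(w_{t+1})-\lambda\psi_b(\bar u)\le\frac{\|\bar u-w_t\|^2-\|\bar u-w_{t+1}\|^2-\|w_t-w_{t+1}\|^2}{2\gamma}.$$
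Add $\langle\hat g_t,w_t-w_{t+1}\rangle\le\frac\gamma2\|\hat g_t\|^2+\frac1{2\gamma}\|w_t-w_{t+1}\|^2$ and sum over the block. As $\psi_b\ge0$ and $\psi_b(w_1)=0$,
$$\frac1\tau\sum_t\mathbb E\big[\langle\tilde g_t,w_t-\bar u\rangle+\lambda\psi_b(w_t)\big]\le\lambda\psi_b(\bar u)+\frac{\|\bar u-m_b\|^2}{2\gamma\tau}+\frac{\gamma\sigma^2}2.$$

Insert this into (6) and use Lemma 2(a),(b). The total coefficient of $H$ is $\lambda(C_1+1)+2/(\gamma\tau D)=1/\eta$. Therefore
$$\frac1\tau\sum_t\mathbb Ef_t(w_t)\le M_b+C\eta\Big(\varepsilon^2+\frac{\sigma^2}{\tau D}\Big).$$
Lemma 1, applied to both copies, and $N\tau\le2T$ now give
$$R(T)\le\frac{4\tau D}\eta+C\eta T\Big(\varepsilon^2+\frac{\sigma^2}{\tau D}\Big).$$
The stated choice of $\eta$ proves the first claim.

For the second claim there are three cases.

- If $T\le\tau D$, run projected gradient descent [23] on the hints. By (1), its regret is at most $C\sigma\sqrt T+\varepsilon T$.
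- If $T>\tau D$ and $d\varepsilon^2\ge1$, ignore the hints and run $\tau$ interleaved copies of gradient descent [1]. The regret is at most $C\sqrt{\tau T}$, which is at most $C\Gamma(\varepsilon)$ by (2).
- Otherwise use Algorithm 1. ∎

### D. Proof of Theorem 2

If $\eta>1/2$, then $T<4D^2\tau^2$ and the trivial bound $R(T)\le2T$ suffices. So assume $\eta\le1/2$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$M_b\ge\mathbb E_{q_b}\bar f_b-\eta\operatorname{Var}_{q_b}\bar f_b.\tag{7}$$

Condition on $U,U'$. Let $\delta_t=f_t(U)-f_t(U')$ and $\tilde\delta_t=\mathbb E\hat\delta_t$, with partial sums $G_t$ and $\tilde G_t$. Clipping changes a number $x$ by at most $x^2$, so
$$|\mathbb E\chi_t-\beta\kappa_t\tilde G_{t-1}|\le25\beta^2\tau^2\sigma^2.$$
Since $|\delta_t|\le2$, the expected loss of the block is at most
$$\frac\tau2\big(\bar f_b(U)+\bar f_b(U')\big)-\frac\beta2\sum_t\kappa_t\delta_t\tilde G_{t-1}+25\beta^2\tau^3\sigma^2.\tag{8}$$

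Use $2\tilde\delta_t\tilde G_{t-1}=\tilde G_t^2-\tilde G_{t-1}^2-\tilde\delta_t^2$, sum by parts, and recall that $|\delta_t-\tilde\delta_t|\le\varepsilon$:
$$\begin{aligned}\sum_t\kappa_t\delta_t\tilde G_{t-1}&\ge2\tilde G_\tau^2+\sum_{t<\tau}\Big(\frac{\tilde G_t^2}{2\tau}-5\varepsilon|\tilde G_t|\Big)-\frac52\sum_t\tilde\delta_t^2\\&\ge G_\tau^2-15\tau^2\varepsilon^2-\frac52\sum_t\tilde\delta_t^2.\end{aligned}$$
The second line uses $G_\tau^2\le2\tilde G_\tau^2+2\tau^2\varepsilon^2$, and that each bracket is at least $-25\tau\varepsilon^2/2$.

Now average over $U,U'$. We have $\mathbb EG_\tau^2=2\tau^2\operatorname{Var}_{q_b}\bar f_b$. Lemma 2(a) and (2) give $\mathbb E\tilde\delta_t^2\le8/D+2\varepsilon^2\le10/D$. By (7) and (8), the expected loss of the block is at most
$$\tau M_b+C\beta(\tau^2\varepsilon^2+\tau/D)+C\beta^2\tau^3\sigma^2.$$
Lemma 1 then yields
$$R(T)\le\frac{4D}\beta+C\beta T\Big(\tau\varepsilon^2+\frac1D\Big)+C\beta^2T\tau^2\sigma^2.$$
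Substituting $\beta$, and noting that $\beta^2T\le D^2$, finishes the proof. ∎

### E. Proof of Lemma 3

Let $N_0=\lfloor T/\tau\rfloor$ and $P=\min\{N_0,pJ\}$. We use $P$ phases, each consisting of $n_0=\lfloor N_0/P\rfloor$ blocks of length $\tau$. Any remaining rounds have constant losses. Assign an index $i$ to each phase, using no index more than $J$ times. Each index carries an interval, initially $[-\rho_0,\rho_0]$.

A phase uses the gadget of its index and that index's current interval. Each block draws a fresh uniform sign $s$, and then draws its $\tau$ instances independently from $\mathcal D_s$. Let $\Xi$ be the sum of the signs in the phase. At the end of the phase, replace the interval by its leftmost quarter if $\Xi\ge0$, and by its rightmost quarter otherwise. The resulting random sequence does not depend on the learner.

*The learner.* Condition on everything before a block. No loss of the block is revealed during it. By (G3) and a round-by-round coupling, the laws of $w_t$ under the two signs are within total variation $1/T$. Given the sign, the current instance is independent of $w_t$. By (G1), the expected loss in each round is at least $(B_++B_-)/2-C/T$.

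*The comparator.* Let $u^*\in Q$ have as coordinates the centers of the final intervals. It depends only on the signs. In every phase $|u_i^*-\theta|\le\rho$ and $\Xi(u^*_i-\theta)/\rho\le-|\Xi|/2$. Also, a block's sign is independent of its gadget, so $\mathbb EB_s=\mathbb E(B_++B_-)/2$.

Condition on all the signs and apply (G2) to $u^*$. The expected regret is at least
$$\frac{\Delta\tau}2P\,\mathbb E|\Xi|-C\ge c\Delta\tau P\sqrt{n_0}-C\ge c\Delta\tau\sqrt{N_0P}-C,$$
where we used Khintchine's inequality. Since $N_0\ge T/(2\tau)$, some realization of the sequence satisfies the claim. ∎

### F. Proof of Theorem 3

We first record a choice of parameters that will be used again. Given $d'\ge d/8$ available directions, with $d'\le d$, set
$$p=\min\{d',\lfloor\varepsilon^{-2}\rfloor\},\qquad\rho_0=\frac1{4\sqrt p},\qquad J=1+\Big\lfloor\log_4\frac1{\varepsilon\sqrt p}\Big\rfloor.\tag{9}$$
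Then $4^{1-J}\rho_0\ge\varepsilon/4$. Moreover $pJ\ge cD$. Indeed, if $p=\lfloor\varepsilon^{-2}\rfloor$ this follows from $D\le\varepsilon^{-2}$. Otherwise $p\ge d/8$ and $J\ge\max\{1,\log_4(1/(\varepsilon\sqrt d))\}$.

Take $w^0=0$, the standard basis, $d'=d$ and $\Delta=\varepsilon/4$. Use the deterministic losses
$$f_\pm(w)=\Delta\Big|\frac{w_i-\theta}\rho\pm1\Big|.$$
They are $1$-Lipschitz and satisfy (G1) and (G2) with $B_\pm=\Delta$. Both are within $\Delta$ of $\Delta|w_i-\theta|/\rho$. A subgradient of that function is a valid hint for either sign, so (G3) holds. Lemma 3 gives the lower bound $c\Gamma(\varepsilon)-C$.

Linear losses with independent random signs force regret $c\sqrt T$, even with exact immediate feedback. The larger of the two bounds is at least $c(\sqrt T+\Gamma(\varepsilon))$. ∎

## VI. Learning with Partly Delayed Attributes

### A. Proof of Lemma 4

*Smoothing.* Let $h=\ell(\cdot,y)$ and $\Omega=K/100$. Let $\varphi$ be the probability density proportional to $(\sin(s/4)/s)^4$. It has a finite first absolute moment, and its Fourier transform vanishes outside $[-1,1]$. Put
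$$\tilde h(z)=\int h(z-s/\Omega)\varphi(s)\,ds,\qquad\tilde f(w)=\tilde h(\langle w,x\rangle).$$
Then $\tilde f$ is convex, $1$-Lipschitz and within $C/K$ of $f$. Since $h''$ is a positive measure of mass at most $2$, Fourier inversion gives a known function $A$, with $|A|\le2$, such that
$$\tilde h'(z)=\tilde h'(0)+\frac1{2\pi}\int_{-\Omega}^\Omega A(\xi)\frac{e^{i\xi z}-1}{i\xi}\,d\xi.\tag{10}$$

*An unbiased derivative.* Let $v>0$ be chosen below. Put each index $j$ in a set $O$ independently, with probability $\pi_j=w_j^2/(w_j^2+v)$. Define
$$\hat Z(\xi)=\prod_{j\in O}\Big(1+\frac{e^{i\xi w_jx_j}-1}{\pi_j}\Big).$$
By independence, $\mathbb E\hat Z(\xi)=e^{i\xi\langle w,x\rangle}$ and
$$\mathbb E|\hat Z(\xi)|^2=\prod_{j:w_j\ne0}\Big(1+|e^{i\xi w_jx_j}-1|^2\frac v{w_j^2}\Big)\le e^{\xi^2v}.$$
Thus $\hat Z(\xi)$ has variance at most $\xi^2ve^{\xi^2v}$. Let $\hat\alpha$ be the real part of the right side of (10), with $\hat Z(\xi)$ in place of $e^{i\xi z}$. Then $\mathbb E\hat\alpha=\tilde h'(\langle w,x\rangle)$, and Minkowski's inequality gives
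$$(\mathbb E\hat\alpha^2)^{1/2}\le1+\Omega\sqrt v\,e^{\Omega^2v/2}\le2e^{\Omega^2v}.$$

*The budget.* If $|O|\ge k$, read nothing and return $\hat g=0$. Otherwise read $O$ and an independent uniform coordinate $I$, and return $\hat\alpha\,d\,x_I$ times the $I$th standard basis vector. Then, using Cauchy–Schwarz for the bias,
$$\mathbb E\|\hat g\|^2\le4de^{2\Omega^2v},\qquad\|\mathbb E\hat g-\nabla\tilde f(w)\|^2\le4e^{2\Omega^2v}\Pr(|O|\ge k).\tag{11}$$
By concavity, $\mathbb E|O|\le d/(1+vd)$. Put $r'=\max\{d-k,L\}$, so that $K^2=k^2L/r'$ when $k>d/2$.

- If $k\le d/2$ or $r'\ge d/16$, take $v=4/k$. Then $\mathbb E|O|\le k/4$, and Chernoff's bound gives $\Pr(|O|\ge k)\le e^{-k/2}$. Also $K^2v\le\min\{4k,64L\}$.
- Otherwise take $v=16r'/d^2$. The complement of $O$ has expected size at least $8r'$, while $|O|\ge k$ forces its size to be at most $r'$. Chernoff's bound gives $\Pr(|O|\ge k)\le e^{-3r'}\le T^{-3}$. Also $K^2v\le16L$.

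In both cases $e^{2\Omega^2v}\le T^{1/30}$. The squared bias in (11) is at most $4e^{-k/4}$ in the first case and $4T^{-2}$ in the second. Both are at most $C/K^2$. ∎

### B. Proof of Theorem 4

Let $\varepsilon=C_3/K$ for a sufficiently large absolute constant $C_3$. If $\varepsilon>1$, ignoring the early attributes gives regret $C\sqrt{\tau T}\le C\Gamma(1/K)$, by (2). So assume $\varepsilon\le1$. Since $D(\cdot)$ is decreasing, $\Gamma(\varepsilon)\le C_3\Gamma(1/K)$.

By Lemma 4, $\hat g(w_t)$ satisfies (1) with $\sigma^2=CdT^{1/30}$. For $\Lambda$ uniform on $[0,1]$, the number
$$\big\langle\hat g(u'+\Lambda(u-u')),\,u-u'\big\rangle$$
has mean within $C/K$ of $\tilde f(u)-\tilde f(u')$. It is therefore a valid comparison for Algorithm 2, with second moment at most $4\sigma^2$. Note that $\varepsilon\ge1/d$.

If $T\le\tau D$, use Theorem 1. Here $\sigma\sqrt T\le C\varepsilon T=C\Gamma(\varepsilon)$, because $d^3T^{1/30}\le T$. If $T>\tau D$ and $d\varepsilon^2\ge1$, ignore the early attributes, as in the proof of Theorem 1.

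In the remaining case, $\varepsilon^2D\ge1/(2d)$ and $D^2\le d^2\log^2(1+d)\le d^3$.

- If $\tau\ge d^2T^{1/30}$, then $\sigma^2\le C\tau\varepsilon^2D$, and Theorem 1 gives the claim.
- If $\tau<d^2T^{1/30}$, then $D^2\tau^2\sigma^2\le Cd^8T^{1/10}\le C\sqrt T$, and Theorem 2 gives the claim. ∎

### C. Proof of Lemma 5

In both parts we build an exchangeable signed measure $\mu$ on vectors $z\in\mathbb R^n$, and normalize its positive and negative parts. We exchange their names at the end if necessary. Write $W=\sum_jz_j$, and let $\|\mu\|$ be the total mass of $|\mu|$.

*(a)* Let $z$ be uniform on $\{\pm1\}^n$. Let $W_0\in\{0,1\}$ have the parity of $n$, so that it is a most likely value of $W$. Let $m$ be the largest odd integer with $2(m-1)<n-k$. Then $m\ge(n-k)/4\ge n/12$. With $\mathsf T_m$ the Chebyshev polynomial, set
$$P(W)=\Big(\frac{\mathsf T_m(t)}{mt}\Big)^2,\qquad t=\frac{W-W_0}{2n}.$$
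This is a polynomial of degree less than $n-k$. It satisfies $P(W_0)=1$, and $0\le P(W)\le576/(W-W_0)^2$ at all other attainable values.

Put $\mu(z)=2^{-n}P(W)\prod_jz_j$. The product of $P(W)$ with any function of $k$ coordinates has degree less than $n$, so it is orthogonal to $\prod_jz_j$. Hence all $k$-marginals of $\mu$ vanish, and its normalized positive and negative parts have equal $k$-marginals.

The bound on $P$ gives
$$\|\mu\|\le C\Pr(W=W_0)=C|\mu(W=W_0)|.$$
So $|\mu(W>W_1)|\ge c\|\mu\|$ for one of the two values $W_1=W_0\pm1$. By parity, $|W-W_1|\ge1$ always. Take $X=(z-W_1\mathbf 1/n)/(20\sqrt n)$. Then $\|X\|\le1/10$ and $S=(W-W_1)/(20n)$, as required.

*(b)* Define
$$\phi=\sum_{j\in\mathbb Z}a_j\mathbf 1_{[j-1/4,\,j+1/4]},\qquad a_j=(-1)^j\Big(\frac{\sin(\pi j/4)}{\pi j/4}\Big)^2,\quad a_0=1.$$
The numbers $|a_j|$ are the Fourier coefficients of the triangle function of height $4$ on $[-\pi/2,\pi/2]$. The factor $(-1)^j$ shifts this triangle by $\pi$. Therefore $\|\phi\|_1=2$, and the Fourier transform of $\phi$ vanishes on $[-\pi/2,\pi/2]$.

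Let $\vartheta=10L/(n-k)$, and let $\mu$ have density $\phi(W)$ with respect to $\mathcal N(0,\vartheta I_n)$. Its $k$-marginal has density $(\phi*\mathcal N(0,10L))(z_1+\dots+z_k)$ with respect to $\mathcal N(0,\vartheta I_k)$. By Fourier inversion, this density is bounded in absolute value by
$$\frac1\pi\int_{|\xi|\ge\pi/2}e^{-5L\xi^2}\,d\xi\le T^{-10}.\tag{12}$$

Let $g_0=(2\pi n\vartheta)^{-1/2}\ge1/T$ be the peak of the Gaussian density of $W$. Then $\|\mu\|\le2g_0$. Since $n\vartheta\ge1$, we also have $\mu(|W|\le1/4)\ge g_0/3$. Hence $|\mu(W>W_1)|\ge g_0/6$ for one of the values $W_1=\pm1/2$. On the support of $\mu$ we have $|W-W_1|\ge1/4$.

Write $\mu=M_+\mu_+-M_-\mu_-$, where $\mu_\pm$ are the normalized parts. Then $g_0/3\le M_+\le2g_0$, and (12) gives $|M_+-M_-|\le T^{-10}$. For every event $E$ it follows that
$$\big|\mu_+(E)-\mu_-(E)-\mu(E)/M_+\big|\le3T^{-9}.$$
So the $k$-marginals of $\mu_\pm$ are within total variation $6T^{-9}$, while their probabilities of $\{W>W_1\}$ differ by at least $1/13$. Both $\mu_\pm$ have density at most $4T$ with respect to the Gaussian.

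Condition both distributions on $\|z\|\le R_0:=\sqrt\vartheta(\sqrt n+\sqrt{20L})$. The excluded event has Gaussian probability at most $T^{-10}$. Conditioning thus changes each distribution by at most $4T^{-9}$, preserves exchangeability, and leaves densities at most $8T$.

Take $X=(z-W_1\mathbf 1/n)/(20R_0)$. Then $\|X\|\le1/10$ and $|S|\ge1/(80R_0\sqrt n)$, which gives the stated gap. Finally, for $a\perp\mathbf 1$, the event $|\langle a,z\rangle|>\|a\|\sqrt{20\vartheta L}$ has probability at most $16T^{-9}$ under either distribution. Outside this event, $|\langle a,X\rangle|\le\|a\|\sqrt{L/n}$. ∎

### D. Proof of Theorem 5

Use the constant label $1/2$ for the absolute loss and $1$ for the hinge loss. The loss $h(z)$ then vanishes at $z=1/2$, has slope $-1$ to the left, and has slope $\varsigma\in\{0,1\}$ to the right. Examples $x_t=\pm(1/2,0,\dots,0)$ with independent signs give linear losses on $\mathcal W$, and force regret $c\sqrt T$. As in Theorem 3, it remains to obtain the term involving $\Gamma$, up to an additive constant.

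*The gadget.* Take a sharing with gap $\omega$ on the first $n$ coordinates, padded with zeros. Let $e_0$ be the unit vector with entries $1/\sqrt n$ on those coordinates, and let $w^0=\frac34e_0$. Below we choose orthonormal $e_1,\dots,e_p\perp e_0$, a half-width $\rho_0\le1/(4\sqrt p)$, an integer $J$, and a number
$$0<a\le\min\{\omega/4,\ 4^{1-J}\rho_0/10\}.$$

Given $i,\theta,\rho$, put $\alpha=a/\rho\le1/10$ and
$$x(X)=X+\alpha e_i+\tfrac43\big(\tfrac12-\alpha\theta\big)e_0.$$
Then $\|x(X)\|\le1$, and for $u\in Q$,
$$\langle u,x(X)\rangle-\tfrac12=\tfrac34S+\alpha(u_i-\theta)+\langle u-w^0,X\rangle.\tag{13}$$

Let $h_X=-1$ if $S<0$, and $h_X=\varsigma$ if $S>0$. Put $G_\pm=\mathbb E_{\mu_\pm}[h_Xx(X)]$ and $G=(G_++G_-)/2$. Under $\mathcal D_\pm$, the example is $x(X)$ with $X\sim\mu_\pm$ with probability $1/3$. It is the fixed vector $G/2$ with probability $2/3$.

For (G3), we may tell the learner which of the two kinds of example was drawn. The second kind does not depend on the sign, and the first is a known shift of $X$. By exchangeability, the answers to adaptive queries of $k$ distinct coordinates of $X$ have the law of $(X_1,\dots,X_k)$. So (G3) follows from the definition of a sharing.

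For (G1), note that the example $G/2$ has loss $\frac12-\frac12\langle w,G\rangle$ throughout $\mathcal W$. Also
$$h(\langle w,x(X)\rangle)\ge h_X\big(\langle w,x(X)\rangle-\tfrac12\big),\tag{14}$$
with equality when the last bracket has the sign of $S$. Taking expectations gives $f_\pm\ge A_\pm$, for affine functions $A_\pm$ with gradients $\pm(G_+-G_-)/6$. In particular, $A_++A_-$ is constant.

By exchangeability, $\mathbb E_{\mu_\pm}[h_XX]$ is parallel to $e_0$. Hence on $Q$,
$$A_\pm(u)=B_\pm\pm\Delta\frac{u_i-\theta}\rho,\qquad\Delta=\frac{a(1+\varsigma)}6\big(\mu_+(S>0)-\mu_-(S>0)\big)\ge ca,$$
for some numbers $B_\pm$. This proves (G1).

The two sides of (14) differ by at most $3$. So (G2) holds provided that, for each $u\in Q$ with $|u_i-\theta|\le\rho$, the quantity (13) has the sign of $S$ with probability at least $1-T^{-2}$. The middle term of (13) is at most $\omega/4$ in absolute value. It suffices to show the same for the last term.

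*The case $k\le d/2$.* Take $n=k+\lceil k/2\rceil$. Use Lemma 5(a) if $L\ge k$, and Lemma 5(b) otherwise. In both cases $\omega\ge c/K$. There are $d'=d-n\ge d/8$ unused coordinates. Choose $e_1,\dots,e_p$ among them, so that the last term of (13) vanishes.

Use (9) with $\varepsilon=1/K$, and take $a=\min\{\omega/4,1/(40K)\}$. Then $\Delta\ge c/K$ and $pJ\ge cD(1/K)$. Lemma 3 gives $R(T)\ge c\Gamma(1/K)-C$.

*The case $k>d/2$.* Use Lemma 5(b) with $n=d$. Since $1/K\le2\sqrt{d-k}/d$ and $d+L\le2dL$, we may take $c/(KL)\le\omega\le1/\sqrt d$. Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $e_0^\perp$, and set
$$J=1,\qquad\rho_0=\frac\omega{4\sqrt L},\qquad a=\frac{\rho_0}{10}.$$
Each $u\in Q$ has $\|u-w^0\|\le\rho_0\sqrt d$. By Lemma 5(b), the last term of (13) is at most $\omega/4$ in absolute value with probability at least $1-T^{-2}$.

Thus $\Delta\ge c/(KL^{3/2})$, and $pJ=d-1\ge cD(1/K)/L$. Lemma 3 gives $R(T)\ge c\Gamma(1/K)/L^2-C$. ∎
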